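# The Blow-up Threshold of Error Compensated Quantized SGD and its Dimension-free Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensated quantized SGD feeds a fraction $\alpha$ of the accumulated quantization error back into an $s$-level stochastic quantizer in dimension $d$, and discounts that error by a factor $\beta$. Existing analyses require this loop to contract in mean square. We study what happens when it does not. For $\beta=1$, we prove that $\alpha=2s/\sqrt d$ is the exact stability threshold. Above it, the algorithm diverges almost surely on every differentiable Lipschitz convex loss with non-degenerate bounded gradient noise, at every learning rate. The divergence settles on exactly $\lfloor 4s^2/\alpha^2\rfloor+1$ coordinates per node, and all other coordinates stop being transmitted. This localization has a positive consequence: if $\beta^2+\alpha^3/(4\beta s^2)<1$, the accumulated error is bounded in probability in every dimension. The cubic order cannot be improved. The proofs rest on a quantity that no outcome of the quantizer can decrease.

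## 1. Introduction

Gradient quantization lowers the communication cost of data-parallel training, and error feedback recovers much of the accuracy that quantization loses. The ECQ-SGD algorithm of Wu et al. (2018) combines error feedback with the unbiased quantizer of QSGD (Alistarh et al., 2017). The relative variance of this quantizer is bounded by $\gamma=\min(d/s^2,\sqrt d/s)$, and is typically far above one. The feedback loop may therefore amplify its own errors.

Wu et al. control the loop through the condition
$$\alpha^2\gamma+(\beta-\alpha)^2<1. \tag{1}$$
For fixed $\alpha$ and $s$, no decay factor satisfies (1) once $d$ is large. The condition uses only the variance of the quantizer on a worst-case input. It does not tell us whether the actual recursion diverges when (1) fails, or how much decay is needed to prevent this.

In this paper, we answer both questions for the $\ell_2$-scaled quantizer, with $0<\alpha\le\beta\le1$.

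- **Threshold.** For $\beta=1$, the accumulated error is bounded in mean square if $\alpha<2s/\sqrt d$. It grows exponentially with probability one if $\alpha>2s/\sqrt d$.
- **Localization.** In the second case, each node eventually transmits exactly $\lfloor4s^2/\alpha^2\rfloor+1$ of its coordinates, whatever the dimension. For plain error feedback with ternary messages ($\alpha=s=1$), this number is five.
- **Stabilization.** A decay $1-\beta$ of order $\alpha^3/s^2$ keeps the error bounded in probability for all $d$, and this order is sharp.

Thus (1) is nearly exact at $\beta=1$, but the dependence on the dimension disappears just below $\beta=1$. No argument based only on unbiasedness and variance can show this. The compressor $x\mapsto(1\pm\sqrt\gamma)x$, with a fair random sign, obeys the same variance bound. With zero gradients, its error grows at exponential rate $\frac12\log|\alpha^2\gamma-(\beta-\alpha)^2|$, which is positive for large $\gamma$.

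Sections 2 and 3 cover earlier work and the setting. Section 4 introduces the monotone quantity, Section 5 states the results, and Section 6 evaluates them at concrete hyper-parameters. The longer proofs follow the references.

## 2. Related Works

**Contractive Compression.** Error feedback for gradients goes back to Seide et al. (2014). Stich et al. (2018) and Karimireddy et al. (2019) bound the accumulated error for contractive compressors, and the latter treat unbiased quantizers by rescaling them into that class. Berg Thomsen et al. (2026) give tight worst-case rates over the contractive class. Moayedikia (2026) obtains dimension-free buffer bounds under decay when the compressor is a projection onto a cone. The residual of such a projection never exceeds its input, whereas ours can exceed it by an unbounded factor.

**Damped Feedback.** The closest result is Lemma 2 of Wu et al. (2018), which gives (1). Abdi & Fekri (2020) use a condition of the same type for weighted error feedback. We know of no earlier almost sure converse for the QSGD quantizer, and no earlier localization result.

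**Proof Techniques.** Invariant sets are a classical tool for the stability of $\Sigma\Delta$ modulators (Daubechies & DeVore, 2003). Here the grid scales with the state, and an invariant cone causes instability. We also use the state-dependent drift method (Meyn & Tweedie, 1994).

## 3. Preliminaries

Write $\|\cdot\|$ for the $\ell_2$-norm and let $s\ge1$ be an integer. The quantizer is
$$Q(x)_i=\frac{\|x\|}{s}\operatorname{sgn}(x_i)\,m_i,\qquad Q(0)=0,$$
where the $m_i$ are independent unbiased roundings of $s|x_i|/\|x\|$ to adjacent integers. Coordinate $i$ is *transmitted* if $m_i\ne0$.

Each of $P$ nodes computes a gradient $g_t$ and, starting from $h_0=0$, runs
$$v_t=g_t+\alpha h_t,\qquad h_{t+1}=\beta h_t+g_t-Q(v_t).$$
The model $w_t$ moves by $-\eta$ times the average of the messages $Q(v_t)$, where $\eta>0$. Nodes round independently. We follow one node, and write $\mathcal F_t$ for the history just before the roundings of iteration $t$. If gradients are quantized in buckets, $d$ is the bucket size.

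We use two assumptions, of which the second implies the first.

**(A)** The gradients are adapted and satisfy $\|g_t\|\le G$. They are otherwise arbitrary.

**(B)** We have $g_t=\nabla f(w_t)+\xi_t$, where the local loss $f$ is convex and differentiable with bounded gradient. The noises $\xi_t$ are i.i.d., independent of the past, bounded, and have a bounded density on $\mathbb R^d$.

Throughout, $0<\alpha\le\beta\le1$, and
$$a=\frac\alpha\beta,\qquad R=\frac sa\ge1,\qquad k=\lfloor4R^2\rfloor+1,\qquad \kappa=k-4R^2\in(0,1].$$
Constants $c,C>0$ may depend on all fixed parameters, including $d$, but not on time.

We need three standard facts.

- *Lévy's zero-one law:* $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ a.s. for $E\in\mathcal F_\infty$.
- *Conditional Borel–Cantelli:* almost surely, events $E_t\in\mathcal F_{t+1}$ occur finitely often if and only if $\sum_t\Pr(E_t\mid\mathcal F_t)<\infty$.
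- *Robbins & Siegmund (1971):* if non-negative adapted sequences satisfy $\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+\pi_t)X_t+\pi'_t$, then $X_t$ has a finite limit a.s. on $\{\sum_t(\pi_t+\pi_t')<\infty\}$.

## 4. A Monotone Quantity for Error Compensation

Define the random map $\Phi x=x-aQ(x)$. Eliminating $h_t$ gives
$$v_{t+1}=\beta\,\Phi v_t+e_t,\qquad \|e_t\|\le2G, \tag{2}$$
where $e_t=g_{t+1}-(\beta-\alpha)g_t$. Since $h_t=(v_t-g_t)/\alpha$, it suffices to study $v_t$. We call any adapted solution of (2) a *driven process*. We call $x_{t+1}=\Phi x_t$ the *free chain*. It is a driven process with the same $a$, with $\beta=1$ and with $e_t=0$.

For $x\ne0$, put
$$r=\|x\|,\qquad \delta=r/R,\qquad u_i=|x_i|/\delta,\qquad \zeta=\|\Phi x\|/r-1.$$
Then $\sum_iu_i^2=R^2$, the integer $m_i$ is a rounding of $au_i$, and $|(\Phi x)_i|=\delta|u_i-m_i|$. Also $|\zeta|\le\sqrt d$. At $x=0$ we set $\zeta=0$. A subscript $t$ means evaluation at the state at time $t$.

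The central quantity is
$$W(x)=\|x\|_1-2R\|x\|.$$
With $\varphi(u)=u(1-u)$, it satisfies
$$\sum_i\varphi(u_i)=R^2+W/\delta. \tag{3}$$

**Lemma 1.** *For every outcome of the quantizer, $W(\Phi x)\ge W(x)+Rr\zeta^2$. Equality holds if all $u_i\le1$.*

*Proof.* If $u_i\le1$, then $m_i\in\{0,1\}$ and $\varphi(|u_i-m_i|)=\varphi(u_i)$. If $u_i>1$, then $|u_i-m_i|\le u_i$, and concavity gives $\varphi(|u_i-m_i|)\ge\min\{\varphi(0),\varphi(u_i)\}=\varphi(u_i)$. Summing over $i$ yields
$$\|\Phi x\|_1-\|x\|_1\ge(\|\Phi x\|^2-r^2)/\delta=Rr(2\zeta+\zeta^2).$$
Subtract $2R(\|\Phi x\|-r)=2Rr\zeta$. ∎

The free chain can therefore never leave the cone $\{W>0\}$, which is non-empty exactly when $d\ge k$. Since $W$ is Lipschitz and positively homogeneous, every driven process satisfies
$$W_{t+1}\ge\beta(W_t+Rr_t\zeta_t^2)-C,\qquad W_t\ge\min(W_0,0)-Ct. \tag{4}$$

**Continuity.** For $n\in\{-s,\dots,s\}^d$, the outcome $Q(x)=rn/s$ has probability $\prod_i(1-|sx_i/r-n_i|)_+$, which is continuous in $x\ne0$. The corresponding map $x\mapsto x-arn/s$ is Lipschitz. Now let $\|v_0\|\to\infty$ with $v_0/\|v_0\|\to x_0$. Along any fixed finite sequence of outcomes, $v_t/(\beta^t\|v_0\|)$ tends to the free path $x_t$, uniformly in the $e_t$. The transition probabilities converge too, as long as $x_t\neq0$.

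## 5. Theoretical Analysis

We first locate the contractive regime. We then describe the divergence beyond it, and use that description to prove stability under a small decay.

### 5.1 Second Moment of the Accumulated Error

**Lemma 2.** *For $x\neq0$,*
$$\mathbb E\|\Phi x\|^2\le r^2\Big(1-a+\frac a{R^2}\sum_i\min\{u_i,\tfrac14\}\Big).$$
*If all $u_i\le1$, then $\mathbb E\|\Phi x\|^2=r^2+a\delta W$.*

Define
$$\lambda_n=\beta^2\Big(1-a+\frac{an}{4R^2}\Big).$$
Under (A), Lemma 2 and Minkowski's inequality give
$$\lambda_d<1\quad\Longrightarrow\quad\sup_t\,(\mathbb E\|v_t\|^2)^{1/2}\le\frac{2G}{1-\sqrt{\lambda_d}}. \tag{5}$$
For $\beta=1$, the condition reads $\alpha<2s/\sqrt d$. This is the usual contraction argument with a sharper constant.

### 5.2 Blow-up and Localization

Let $\mathcal B$ be the event that $\liminf_t t^{-1}\log\|v_t\|>0$ and exactly $k$ coordinates are transmitted infinitely often. On $\mathcal B$, the other $d-k$ coordinates grow at most linearly.

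By Lemma 1, $W$ increases whenever the norm changes. We therefore identify the states at which the norm cannot change. Call $x$ a *trap* if all $u_i\in\{0,\frac12\}$. Traps exist only if $\kappa=1$, and they have $k-1=4R^2$ non-zero coordinates.

Let $N$ be the set of $x\ne0$ whose vector $u$ is at $\ell_1$-distance less than $1/(20R^2)$ from that of a trap. Define $N'\subset N$ in the same way with half the radius. Both sets are empty if $\kappa<1$. For $x\in N$, call a coordinate *small* if it vanishes in the nearby trap, and let $b$ be the sum of $u_i$ over the small coordinates.

**Lemma 3.** *Let $d\ge k$.*

1. *There is $c_1>0$ such that $\Pr(|\zeta|\ge c_1)\ge c_1$ for all non-zero $x\notin N'$.*
2. *For $x\in N$, we have $-\delta/(20R^2)\le W\le\delta b$. Some small coordinate is transmitted with probability at least $0.9ab$, and in that case $\zeta\ge1/(3R^2)$.*

The next lemma quantifies the growth on $k$ coordinates. Put
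$$V=W+\frac\delta4,\qquad \Lambda=\frac{\kappa(1-\kappa)a^3}{144s^2}.$$

**Lemma 4.** *If $x\ne0$ is supported on $k$ coordinates and $W(x)\ge0$, then $\mathbb E\log\big(V(\Phi x)/V(x)\big)\ge\Lambda$.*

We will prove divergence in the regime
$$d\ge k,\quad\text{and either }\beta=1\text{ or }\log(1/\beta)<\Lambda. \tag{6}$$

**Lemma 5.** *Assume (6). For every $\theta>0$ there are $r_\theta,c_\theta>0$ such that every driven process satisfies $\Pr(\mathcal B\mid\mathcal F_t)\ge c_\theta$ whenever $W_t\ge\theta r_t$ and $r_t\ge r_\theta$.*

Lévy's law then gives the following, almost surely on $\mathcal B^c$:
$$\limsup W_t/r_t\le0\ \text{ along every sequence of times on which }r_t\to\infty. \tag{7}$$

**Theorem 1.** *Assume (B) and (6). Then $\mathcal B$ holds almost surely, and the iterates $w_t$ are almost surely unbounded.*

*In particular, let $\beta=1$ and $2s/\sqrt d<\alpha\le1$. For every learning rate and every number of nodes, $\|h_t\|$ grows exponentially, and the node transmits exactly $\lfloor4s^2/\alpha^2\rfloor+1$ coordinates infinitely often.*

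Together with (5), this identifies $2s/\sqrt d$ as the threshold for $\beta=1$. If every node satisfies (B), all but at most $Pk$ coordinates of the model eventually freeze.

### 5.3 Stability in Every Dimension

Since exponential growth ends up on $k$ coordinates, the decay only has to overcome the growth that is possible in dimension $k$.

**Theorem 2.** *Assume (A) and $\lambda_{\min(d,k)}<1$. Then $\sup_t\mathbb E\|h_t\|^p<\infty$ for some $p>0$, so $h_t$ is bounded in probability. In particular, this holds in every dimension if*
$$\beta^2+\frac{\alpha^3}{4\beta s^2}<1. \tag{8}$$

The last statement follows from $\lambda_k=\beta^2\big(1+\kappa a^3/(4s^2)\big)$. Combining the two theorems locates the critical decay.

**Corollary.** *Assume (B), fix $a=\alpha/\beta$ and $s$, and let $d\ge k$. Then $h_t$ is bounded in probability if*
$$\log\frac1\beta>\frac{\kappa}{8}\cdot\frac{a^3}{s^2},$$
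*and it grows exponentially almost surely if*
$$\log\frac1\beta<\frac{\kappa(1-\kappa)}{144}\cdot\frac{a^3}{s^2}.$$

Neither bound involves $d$, and they agree up to a constant factor when $\kappa$ is bounded away from one. The exponent $p$ and the moment bound in Theorem 2 may depend on $d$, and the proof does not make them explicit. The theorem describes the stability region and does not give a convergence rate.

## 6. Parameter Study

The CIFAR-10 experiments of Wu et al. (2018) use $s=4$ and buckets of size $d=4096$. For $\beta=1$, condition (1) allows $\alpha<2/17$, and the exact threshold is $1/8$. Their parameter study reports successful training at $\alpha=0.1$ and failure at $\alpha=0.15$, on the two sides of this value. This is only a consistency check, since their loss is not convex and Theorem 1 does not bound the time to blow-up.

The following table compares the admissible decay factors for $s=4$. Condition (1) certifies a second moment, while (8) certifies boundedness in probability.

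| Setting | Allowed by (1) | Allowed by (8) |
|---|---|---|
| $\alpha=0.15$, $d=4096$ | $\beta<0.95$ | $\beta\le0.9999$ |
| $\alpha=0.15$, $d=10^6$ | none | $\beta\le0.9999$ |
| $\alpha=\beta$, $d=4096$ | $\beta<0.25$ | $\beta\le0.99$ |

## 7. Conclusion

The monotonicity of $\|x\|_1-2R\|x\|$ governs ECQ-SGD beyond the contractive regime. It yields the exact threshold without decay, the exact number of diverging coordinates, and a critical decay of order $\alpha^3/s^2$ in all dimensions $d\ge k$. We leave open the boundary case $\alpha=2s/\sqrt d$, the time to blow-up, and the smallest decay that bounds the second moment in every dimension.

## A. Proof for Lemma 2

We have $\mathbb E(u_i-m_i)^2=(1-a)^2u_i^2+\operatorname{Var}m_i$.

If $au_i\le1$, then $\operatorname{Var}m_i=au_i(1-au_i)$. The expectation equals $(1-a)u_i^2+a\varphi(u_i)$, and $\varphi(u_i)\le\min\{u_i,\frac14\}$.

If $au_i>1$, then $au_i^2>1$, so $\operatorname{Var}m_i\le\frac14\le a(1-a)u_i^2+\frac a4$. The expectation is at most $(1-a)u_i^2+\frac a4$.

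Summing over $i$ and multiplying by $\delta^2$ gives the inequality. The identity follows from the first case and (3). ∎

## B. Proof for Lemma 3

*Part 1.* Suppose $\zeta=0$ almost surely. By independence, each $|u_i-m_i|$ is then almost surely constant. If $m_i$ takes two values, this forces $u_i$ to be their midpoint, so $|u_i-m_i|=\frac12\le u_i$. If $m_i$ is deterministic, then $|u_i-m_i|=(1-a)u_i$. Hence $|u_i-m_i|\le u_i$, with equality only if $u_i\in\{0,\frac12\}$. Since the norm is unchanged, $x$ is a trap.

The continuous function $\mathbb E\zeta^2$ is therefore bounded below by a positive constant on the compact set of unit vectors outside $N'$. As $\zeta$ is bounded, the claim follows.

*Part 2.* The function $W/\delta=\sum_iu_i-2R^2$ vanishes at traps, which gives the lower bound. By Cauchy–Schwarz, the $4R^2$ coordinates that are not small contribute at most $2R^2$ to the sum. Hence $W\le\delta b$.

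Some small coordinate is transmitted with probability at least $1-e^{-ab}\ge0.9ab$. In that case,
$$R^2\big((1+\zeta)^2-1\big)=\sum_im_i(1-2u_i)\ge1-\frac{2}{20R^2}\ge0.9,$$
which gives $\zeta\ge1/(3R^2)$. ∎

## C. Proof for Lemma 4

Restrict to the $k$ coordinates. Put $y_i=1-2u_i$, $q=\sum_iy_i^2$ and $\omega=W/\delta\ge0$. Since $\varphi(u_i)=(1-y_i^2)/4$, identity (3) becomes
$$4\omega+q=\kappa.$$
Thus $u_i\in[0,1]$ and $\varphi(u_i)\ge(1-\kappa)/4$. Let $z=2\zeta+\zeta^2=R^{-2}\sum_im_iy_i$. Lemma 2 and independence give
$$\mathbb Ez=\frac{a\omega}{R^2},\qquad \operatorname{Var}z=\frac1{R^4}\sum_iau_i(1-au_i)y_i^2\ge\frac{a(1-\kappa)q}{4R^4}.$$

The vector $(|u_i-m_i|)_i$ is at distance $\sqrt q/2\le\frac12$ from $(\frac12,\dots,\frac12)$, whose norm lies in $[R,R+\frac18]$. Hence $-\frac12\le R\zeta\le\frac58$, and $|z|\le3|\zeta|$.

The number $Y=\zeta+R^2\zeta^2$ therefore satisfies $Y\le\frac{65}{64}$ and $Y^2\le3R^2\zeta^2$. Consequently
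$$e^Y\le1+Y+Y^2\le1+\zeta+4R^2\zeta^2.$$
Let $\mu=1/(1+4\omega)\in[\frac12,1]$. The equality case of Lemma 1 and concavity of the logarithm give
$$\log\frac{V(\Phi x)}{V(x)}=\log\big(1+\mu(\zeta+4R^2\zeta^2)\big)\ge\mu Y\ge\mu\Big(\frac z2+\frac{R^2z^2}{18}\Big).$$
The expectation is at least
$$\frac a{2R^2}\Big(\frac\omega2+\frac{(1-\kappa)q}{72}\Big)\ge\frac{a(1-\kappa)(4\omega+q)}{144R^2}=\Lambda.\qquad∎$$

## D. Proof for Lemma 5

The event $\mathcal B$ is invariant under time shifts, so we take $t=0$.

**Step 1: exponential growth needs at least $k$ coordinates.** Suppose $r_t$ grows exponentially and at most $k-1$ coordinates are transmitted infinitely often. Those coordinates have $\ell_1$-norm at most $2Rr_t$, and the others are $O(t)$. Thus $W_t\le O(t)$, and (4) gives $r_t\zeta_t^2=O(t)$. It follows that $\zeta_t\to0$ and $r_{t+1}/r_t\to\beta\le1$, a contradiction.

**Step 2: growth from a localized state.** We prove the following claim.

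*For each $\theta>0$ there is $\varepsilon>0$ with this property. If $W_0\ge\theta r_0$, the $\ell_1$-norm of $v_0$ outside some set $S$ of $k$ coordinates is at most $\varepsilon r_0$, and $r_0$ is large, then $\Pr(\mathcal B\mid\mathcal F_0)\ge\frac12$.*

Let $\sigma$ be the first iteration at which a coordinate outside $S$ is transmitted. For $t\le\sigma$, the $\ell_1$-norm of $v_t$ outside $S$ is at most $\varepsilon r_0+Ct$. We will find $c,K>0$ such that, for all small $\varepsilon$ and large $r_0$,
$$\Pr\big(r_t\ge r_0e^{ct}/K\text{ for all finite }t\le\sigma\big)\ge\tfrac34. \tag{9}$$

This suffices. Coordinate $i$ is transmitted with probability at most $s|v_{t,i}|/r_t$. So the event in (9) occurs together with $\sigma<\infty$ with probability at most
$$\sum_{t\ge0}sK(\varepsilon+Ct/r_0)e^{-ct},$$
which is below $\frac14$ for small $\varepsilon$ and large $r_0$. Step 1 then gives the claim.

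*Proof of (9) for $\beta=1$.* While $W>0$, put $Z=\delta/W$, so that $Z\ge1/(R\sqrt d)$. By Lemma 1,
$$Z(\Phi x)\le\frac{Z(1+\zeta)}{1+R^2\zeta^2Z}=Z+\frac{Z\zeta-R^2(Z\zeta)^2}{1+R^2\zeta^2Z}\le Z+\frac1{4R^2}. \tag{10}$$
Call a step a *jump* if $|\zeta|\ge\min\{c_1,1/(3R^2)\}$. At a jump, $\Phi$ multiplies $W$ by at least a constant $1+c_2>1$. By the first inequality in (10), it also leaves $Z$ below a constant $Z_*$. Enlarge $Z_*$ so that $Z_*\ge\max\{1/c_1,1/(R\theta)\}$, which ensures $Z_0\le Z_*$. By Lemma 3, the conditional probability of a jump is at least $\min\{c_1,0.9a/Z\}$.

Let $\tau$ be the first time at which $W_t<W_0e^{ct}/K'$, with $c$ and $K'$ chosen below. For $t<\tau$, adding $e_t$ changes $\log W$ by at most $C/W_t$, and changes $Z$ by at most $C(1+Z_t)/W_t$. For any fixed $c,K'$ and large enough $r_0$, induction on $t<\tau$ gives three facts:

- $Z_t\le Z_*+t$;
- each $e_t$ changes $Z$ by at most $1/(12R^2)$;
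- the $e_t$ together change $\log W$ by at most $1$.

Hence, $j$ steps after the latest jump or the start, $Z\le Z_*+j/(3R^2)$. Since $aR^2\ge1$, the conditional probability of a jump is then at least $2.7/(j+3R^2Z_*)$. Up to time $\tau$, the gaps between jumps are thus dominated by i.i.d. variables with tail $O(j^{-2.7})$. Their law has finite mean and does not depend on $c$, $K'$ or $r_0$.

By the strong law of large numbers, there are $c_3,K_3>0$ such that, with probability at least $\frac34$, every finite $t\le\tau$ is preceded by at least $c_3t-K_3$ jumps. On this event,
$$W_t\ge e^{-1}W_0(1+c_2)^{c_3t-K_3}\qquad(t\le\tau).$$
Choosing $c=c_3\log(1+c_2)$ and $K'=e(1+c_2)^{K_3}$ forces $\tau=\infty$. Since $r_t\ge W_t/\sqrt d$ and $W_0\ge\theta r_0$, this proves (9).

*Proof of (9) for $0<\log(1/\beta)<\Lambda$.* Lemma 1 gives $V(\Phi x)\ge V(x)-\delta/64$. So on $\{V\ge\delta/8\}$, the variable $\log(V(\Phi x)/V(x))$ is bounded, and its mean is continuous in $x$.

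By Lemma 4, there is a conic neighbourhood $\mathcal U$ of $\{x\ne0:\operatorname{supp}x\subseteq S,\ W(x)\ge0\}$ with the following property. While $v_t\in\mathcal U$ and $r_t$ exceeds a constant, $\log V(v_t)$ has bounded increments with conditional mean at least some $2c>0$. Apply Azuma's inequality and a union bound over $t$. For some $K$, with probability at least $\frac34$, we have $r_t\ge r_0e^{ct}/K$ up to and including the exit time from this region.

At any $t\le\sigma$ where this bound holds, the $\ell_1$-norm of $v_t/r_t$ outside $S$ is at most $K(\varepsilon+Ct/r_0)e^{-ct}$. By (4), the same bound applies to $-W_t/r_t$. It is uniformly small for small $\varepsilon$ and large $r_0$, so compactness places $v_t$ in the region. Hence no exit occurs at a time $t\le\sigma$, and (9) follows.

**Step 3: reaching a localized state.** Let $\|x\|=1$ and $W(x)\ge\theta$. By (3), $\sum_i\varphi(u_i)>R^2$. Since $\varphi\le\frac14$, at least $k$ coordinates have $0<u_i<1$. Let $S$ consist of $k$ of them.

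Consider the following outcome, which has positive probability. For $i\in S$, choose $m_i\in\{0,1\}$ with $|u_i-m_i|\ge\frac12$. For $i\notin S$, choose $m_i=\lfloor au_i\rfloor$, which does not increase $|x_i|$.

The coordinates in $S$ now have magnitudes in $[\delta/2,\delta)$. The norm has therefore grown by a factor of at least $\rho=\sqrt k/(2R)>1$, and these coordinates again satisfy $0<u_i<1$. We can thus repeat the choice $T$ times.

Afterwards, the $\ell_1$-norm outside $S$ is at most $\sqrt d\,\rho^{-T}r_T$. By Lemma 1,
$$W_T\ge R(\rho-1)^2r_{T-1}\ge2\theta_0r_T,\qquad \theta_0=\frac{R(\rho-1)^2}{2(1+\sqrt d)}.$$
The constant $\theta_0$ does not depend on $T$. Take $\varepsilon$ from Step 2 for $\theta_0$, and then take $T$ with $\sqrt d\,\rho^{-T}<\varepsilon$.

By continuity, a driven process with large norm and direction near $x$ follows these outcomes with probability bounded below, and then meets the hypotheses of Step 2. Finitely many such neighbourhoods cover the compact set $\{\|x\|=1,\ W(x)\ge\theta\}$. ∎

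## E. Proof for Theorem 1

**Step 1: $r_t\to\infty$ almost surely on $\mathcal B^c$.** By Lévy's law, it suffices to bound $\Pr(\mathcal B\mid\mathcal F_t)$ below on $\{r_t\le M\}$, for each $M$. Shift time so that $r_0\le M$.

Put $\Gamma=\alpha\sqrt d/(2s)=\beta\sqrt d/(2R)$. Condition (6) implies $\Gamma>1$, because
$$\Lambda<\tfrac12\log\Big(1+\frac{\kappa}{4R^2}\Big)=\log\frac{\sqrt k}{2R}.$$

Call $v\ne0$ *regular* if no $sv_i/\|v\|$ is an integer. For regular $v_t$, let $Q^+$ and $Q^-$ be the outcomes that round all these signed numbers up and down, respectively. Then $\|Q^+-Q^-\|=\sqrt d\,r_t/s$.

Fix the other messages and the next noise. The two possible next states have the form
$$v^\pm=y-\alpha Q^\pm+\nabla f(y'-\eta Q^\pm/P),$$
with common vectors $y,y'$. Monotonicity of $\nabla f$ gives
$$\langle v^--v^+,\,Q^+-Q^-\rangle\ge\alpha\|Q^+-Q^-\|^2.$$
Hence $\max_\pm\|v^\pm\|\ge\Gamma r_t$.

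Since the noise density is bounded, there is $r_->0$ such that $\Pr(r_1<r_-\mid\mathcal F_0)\le\frac14$. Fix $T$. For $T+1$ steps, all possible states lie in a ball determined by $M$ and $T$. The irregular vectors form a closed null set. So there is a compact set $A$ of regular vectors such that, given everything before its noise is drawn, each of these states misses $A$ with probability at most $\frac14$. On $A$, both outcomes $Q^\pm$ have probability at least some $c_A>0$.

The two events $\{v^\pm\in A,\ \|v^\pm\|\ge\Gamma r_t\}$ have probabilities summing to at least $\frac12$. Therefore, for $v_t\in A$,
$$\Pr(v_{t+1}\in A,\ r_{t+1}\ge\Gamma r_t\mid\mathcal F_t)\ge c_A/2.$$
With probability at least $\frac12(c_A/2)^T$, we thus have $r_1\ge r_-$ and $r_{t+1}\ge\Gamma r_t$ for $1\le t\le T$.

For large $T$, this implies $\zeta_T\ge(\Gamma-1)/2$. As $r_T\ge\Gamma^{T-1}r_-$, inequality (4) gives
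$$W_{T+1}\ge\beta R(\Gamma-1)^2r_T/4-C(M+T)\ge\theta r_{T+1},$$
with $\theta>0$ independent of $T$. For large $T$ we also have $r_{T+1}\ge r_\theta$, and Lemma 5 gives the required lower bound.

Together with (7), we conclude that $r_t\to\infty$ and $\limsup W_t/r_t\le0$ almost surely on $\mathcal B^c$. The next two steps show that this has probability zero.

**Step 2: the case $\beta<1$.** Here (4) shows that $W_t$ is bounded below, so $W_t/r_t\to0$ on $\mathcal B^c$. Using (4) again gives $\zeta_t\to0$. Then $r_{t+1}/r_t\to\beta<1$, contradicting $r_t\to\infty$.

**Step 3: the case $\beta=1$.** We first show that, almost surely on $\mathcal B^c$,
$$\sum_t\mathbf 1\{v_t\in N'\}\,(b_t+1/r_t)<\infty. \tag{11}$$
Let $D_t$ be the event that $v_t\in N$ and a small coordinate is transmitted. On $D_t$, Lemma 3 and (4) give
$$W_{t+1}\ge\Big(\frac19-\frac1{20}\Big)\frac{\delta_t}{R^2}-C.$$
So only finitely many $D_t$ occur on $\mathcal B^c$. Conditional Borel–Cantelli and Lemma 3 now bound the terms $b_t$ in (11).

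For the terms $1/r_t$, condition instead on the history just before $\xi_t$ is drawn, which determines $\bar v_t=v_t-\xi_t$. If $v_t\in N'$ and $r_t$ is large, then $\bar v_t+\xi\in N$ for every possible noise value $\xi$. Moreover $\delta_tb_t\ge\min_i|v_{t,i}|$, and the bounded density gives this minimum a conditional mean of at least $c$. The conditional probability of $D_t$ is then at least $c'/\|\bar v_t\|$. A second application of conditional Borel–Cantelli proves (11).

Now put $U=\chi r-W$, with $\chi=Rc_1^3/(2\sqrt d)$. Outside $N'$, Lemmas 1 and 3 give
$$\mathbb EU(\Phi x)-U(x)\le\chi\sqrt d\,r-Rc_1^3r=-Rc_1^3r/2.$$
Inside $N'$, Lemmas 2 and 3 give $\mathbb E\|\Phi x\|\le r+aW/(2R)\le r+\delta b$, and so $\mathbb EU(\Phi x)-U(x)\le\chi\delta b$.

Whenever $r_t$ is large and $U_t\ge\chi r_t/2$, the positive part of $U$ therefore satisfies $\mathbb E[U_{t+1}^+\mid\mathcal F_t]\le(1+\pi_t)U_t^+$, where
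$$\pi_t=C\,\mathbf 1\{v_t\in N'\}(b_t+1/r_t)+C\Pr(U_{t+1}<0\mid\mathcal F_t).$$
The last term accounts for the negative part, using $|U_{t+1}|\le Cr_t$. At these times set $\pi_t'=0$. At all other times, the inequality holds after adding $\pi'_t=C(1+r_t)$.

On $\mathcal B^c$, eventually $r_t$ is large and $U_t\ge\chi r_t/2$. So $\pi'_t$ eventually vanishes, and $\sum_t\pi_t<\infty$ by (11) and conditional Borel–Cantelli. By the Robbins–Siegmund theorem, $U_t^+$ has a finite limit on $\mathcal B^c$. This contradicts $U_t\ge\chi r_t/2\to\infty$. Hence $\Pr(\mathcal B)=1$.

**Step 4: the iterates.** On $\mathcal B$, (4) gives $\liminf W_t/r_t\ge0$. By (3), at every late time some coordinate has $\varphi(u_i)\ge1/(2d)$. No outcome of $Q(v_t)$ then has probability above $1-c$.

Distinct outcomes are at distance at least $r_t/s$. Given the other messages, at most one outcome therefore makes $\|w_{t+1}-w_t\|<\eta r_t/(2sP)$. By conditional Borel–Cantelli, this inequality fails infinitely often, so $w_t$ is unbounded. ∎

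## F. Proof for Theorem 2

For $d<k$, the result is (5). Let $d\ge k$.

**Step 1: the growth rate of the free chain.** We show that, from every initial state,
$$\limsup_t\frac1t\log r_t\le\frac12\log\frac{\lambda_k}{\beta^2}\quad\text{a.s.} \tag{12}$$
The right side is positive. The free chain is a driven process with decay factor one, so (7) applies to it.

Suppose the left side is positive. Then, for some $c>0$, the sequence $e^{-ct}r_t$ attains infinitely many records. Along the record times $t+1$, we have $r_{t+1}\ge e^cr_t$ and $r_{t+1}\to\infty$. Lemma 1 gives
$$W_{t+1}\ge W_0+R(e^c-1)^2r_t.$$
Since $r_{t+1}\le(1+\sqrt d)r_t$, this violates (7). So $\mathcal B$ holds, up to a null set.

It remains to prove (12) on $\mathcal B$. There, $d-k$ coordinates are eventually constant, so their $u_i$ tend to zero. Let $\ell_t$ be the factor multiplying $r^2$ in Lemma 2 at time $t$, with $\ell_t=1$ if $r_t=0$. Then $\limsup\ell_t\le\lambda_k/\beta^2$ on $\mathcal B$. The process $r_t^2/\prod_{j<t}\ell_j$ is a non-negative supermartingale, hence almost surely bounded. This proves (12).

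**Step 2: a drift inequality.** Start the free chain at a unit vector $x$. We have $t^{-1}\log r_t\le\log(1+\sqrt d)$ and $\lambda_k<1$. By (12) and the reverse Fatou lemma, there is $T_x\ge1$ with
$$\mathbb E\log(\beta^{T_x}r_{T_x})<0,$$
where the value $-\infty$ is allowed. Since $r_{T_x}$ takes finitely many values, $\mathbb E(\beta^{T_x}r_{T_x})^{p_x}<1$ for some $p_x>0$.

By continuity, there is $\nu_x<1$ such that every driven process with large norm and direction near $x$ satisfies
$$\mathbb E[r_{t+T_x}^{p_x}\mid\mathcal F_t]\le\nu_xr_t^{p_x}.$$
Outcome sequences on which the free chain hits zero contribute only $o(r_t^{p_x})$ here.

Cover the unit sphere by finitely many such neighbourhoods. Let $p$ be the least of the $p_x$, and $T$ the largest of the $T_x$. By Jensen's inequality, there are $\nu\in(0,1)$, a constant $C$, and a measurable function $T(v)\in\{1,\dots,T\}$ such that
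$$\mathbb E[r_{t+T(v_t)}^p\mid\mathcal F_t]\le\nu r_t^p+C. \tag{13}$$
The constant $C$ covers the states of bounded norm.

**Step 3: iteration.** We claim that, for all $t$ and $n$,
$$\mathbb E[r_{t+n}^p\mid\mathcal F_t]\le K\nu^{n/T}r_t^p+C_n,\qquad C_n=K+KC\sum_{j=1}^n\nu^{j/T-1}.$$
For $n\le T$, this holds for large $K$, because $r_{t+1}\le(1+\sqrt d)r_t+2G$.

For $n>T$, apply the induction hypothesis at time $t+T(v_t)$. The remaining horizon lies between $n-T$ and $n-1$. With (13), this gives the upper bound
$$K\nu^{n/T-1}(\nu r_t^p+C)+C_{n-1}=K\nu^{n/T}r_t^p+C_n.$$
The sequence $C_n$ is bounded and $r_0\le G$, so $\sup_t\mathbb Er_t^p<\infty$. Finally, $\|h_t\|\le(r_t+G)/\alpha$. ∎
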